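\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\def\E{\mathbb{E}}
\def\opt{\mathsf{Opt}}
\def\cS{\mathcal{S}}
\def\cB{\mathcal{B}}
\def\cL{\mathcal{L}}
\def\TO{\widetilde{O}}
\def\Search{\ensuremath{\mathsf{Search}}}
\def\Alg{\ensuremath{\mathsf{CovRef}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\loss}{loss}
\renewcommand{\epsilon}{\varepsilon}

\title{Smoothed Markov Decision Processes Have Polynomial Regret\\ under Fully Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under fully bandit feedback, an agent submits a policy for an unknown Markov
Decision Process (MDP) and is told only the total reward of the episode. It sees
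no states, actions or intermediate rewards. Zhuo, Gupta and Nagarajan showed that
the worst-case regret in this model is exponential in the horizon $H$. We prove
that a small random perturbation of the rewards removes this barrier for
\emph{every} MDP. Let the transitions be arbitrary, and let each mean reward be
drawn once from an adversarially chosen interval of length $\sigma$. We give a
polynomial-time algorithm with expected regret $\TO(\poly(S,A)\sqrt{T}/\sigma)$
over $T$ episodes, where $S$ and $A$ are the numbers of states and actions. The
dependence on $T$ and $\sigma$ is optimal up to logarithmic factors. We also
determine what can be learned when one only assumes that suboptimal actions have
inverse-polynomial gaps. For constant width and constantly many actions, the
number of episodes needed to find a good policy is then
$\exp(\Theta(\sqrt{H\log H}))$.
\end{abstract}

\section{Introduction}

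The theory of Reinforcement Learning usually lets the agent watch its own
trajectory. It can then count visits, steer towards states that it has rarely
seen, and learn a tabular MDP with regret polynomial in the size of the MDP
\citep{AOM17}. The same is true if the rewards of an episode are revealed only in
aggregate, provided that the trajectory remains visible \citep{EMM21}.

\citet{ZGN26} asked what happens when the trajectory is hidden too. In their
\emph{fully bandit} model, an episode returns one number, its total reward. This
is also the information used by black-box policy search methods such as evolution
strategies \citep{SHCSS17}. For MDPs with $H$ stages, $k$ states per stage and $A$
actions, they obtained regret roughly $(Ak)^H\sqrt T$, and they proved a lower
bound of $\Omega(\min\{\sqrt{A^HT},T\})$ already for $k=2$. Their improved bound
for ``ordered'' MDPs is still exponential in $k$. This leaves open whether
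learning from total rewards is hopeless for MDPs at large, or only for
exceptional ones.

The known hard instances are combination locks, so it is natural to blame the
transitions and to look for restrictions on them. We show that no such
restriction is needed. Take any MDP, including a combination lock, leave its
transitions alone, and perturb its mean rewards by an inverse-polynomial amount.
The resulting MDP can be learned with polynomial regret, although the agent is not
told the perturbation and no policy has changed its value by much.

Our results are as follows, where $S=kH$ is the number of states.
\begin{enumerate}
\item \emph{(Smoothed MDPs)} For perturbations of width $\sigma$, we give a
polynomial-time algorithm with expected regret $\TO(S^7A^{7/2}\sqrt T/\sigma)$
(Theorem~\ref{thm:main}). To our knowledge, this is the first polynomial regret
bound in the fully bandit model that allows arbitrary unknown transitions. We have
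not optimized the polynomial.
\item \emph{(Lower Bound for Smoothed MDPs)} Every algorithm has expected regret
$\Omega(\min\{\sqrt T/(H\sigma),\sqrt{A^{H-2}T},T\})$ on some smoothed MDP of
width three (Theorem~\ref{thm:lb-smooth}). Thus $\sqrt T/\sigma$ is the right rate
up to $\poly(S,A,\log T)$ factors whenever
$\max\{A^{-H/2},T^{-1/2}\}\le\sigma\le 1/(8H)$.
\item \emph{(MDPs with Gaps)} Perturbation breaks ties between actions, and one
might expect this to be all that matters. Suppose only that each state has a
unique optimal action, which beats the others by at least $\lambda$. We show that
the exponential factor in the sample complexity drops to
$\exp(O(\sqrt{H\log(kA)\log(4k/\lambda)}))$ (Theorem~\ref{thm:gap}).
\item \emph{(Lower Bound for MDPs with Gaps)} For constant width and a wide range
of $\lambda$, this exponent is tight up to a constant factor
(Theorem~\ref{thm:lb-gap}). So gaps alone do not give polynomial bounds.
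\end{enumerate}

\subsection{Related Work}

The closest work is that of \citet{ZGN26}. We use their model, their outer loop of
eliminating actions in phases, and their observation that changing one action
changes the value in proportion to a visitation probability
(equation~\eqref{eq:toggle} below). They reach a state by playing random active
actions, which can lose a factor of $A$ per stage. We instead learn how to reach
it. Earlier, \citet{GKSW24} and \citet{SW24} obtained polynomial regret from
total rewards for particular problems: the single-item prophet inequality,
Pandora's box and posted pricing. \citet{EMM21} and \citet{CPBJ21} study
once-per-episode rewards with visible trajectories. Analyses of derivative-free
policy search give global guarantees for linear-quadratic control \citep{MPBKBW19}
and convergence to stationary points more generally \citep{VSB19}.

Smoothed analysis is due to \citet{ST04}. \citet{KMRWW18} showed that perturbed
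contexts give the greedy algorithm enough exploration in linear bandits. Our
perturbation supplies no exploration, since it changes no visitation probability.
Nor does smoothing remove every lower bound for MDPs: policy iteration can remain
superpolynomial \citep{CY23}.

Several of our tools come from settings with richer feedback. The backward search
is the method of \citet{BKNS03}, analyzed with the performance difference identity
\citep{KL02}. \citet{MHKL20} use it to build policy covers stage by stage, and
\citet{MFR23} handle hard-to-reach states by a truncation like ours. Random
thresholds are a standard device in replicable learning \citep{ILPS22}.
\citet{ZCPVYW25} use them to confine the policies played on one fixed MDP to a
short list. We need one list that serves a whole box of reward functions, and we
use it to prove anti-concentration for adaptively chosen policies. Our last step
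is regret balancing \citep{PDGB20}. The algorithm for MDPs with gaps uses
barycentric spanners \citep{AK08} to decide whether a path needs exploring, in the
spirit of the depth-first search of \citet{KAL16}. Its lower bound uses
transitions that leak to an absorbing state, as \citet{WWK21} do for linearly
realizable MDPs with gaps.

\section{Problem Formulation}

An episodic MDP has states $\cS=\cS_1\cup\dots\cup\cS_H$, with $k$ states in each
stage, and actions $[A]$ with $A\ge2$. An episode begins at a fixed state of
$\cS_1$. Action $a$ at $s\in\cS_i$ earns a non-negative random reward of mean
$r(s,a)$ and, if $i<H$, moves to $s'\in\cS_{i+1}$ with probability $p(s'\mid s,a)$.
The total reward collected from any state onwards is at most one.

A \emph{policy} is a map $\pi:\cS\to[A]$. We write $d^\pi(s)$ for the probability
that $\pi$ visits $s$, $V^\pi(s)$ and $Q^\pi(s,a)$ for its value functions, and
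$V(\pi)$ for its value at the start state. Fix a policy $\pi^*$ that is optimal
from every state, with value functions $V^*,Q^*$ and value $\opt$. The \emph{gap}
of an action is $\Delta(s,a)=V^*(s)-Q^*(s,a)$.

The policy $\pi[s\to a]$ is $\pi$ with its action at $s$ replaced by $a$. The
policy $\pi\oplus_i\tau$ follows $\pi$ before stage $i$ and the \emph{tail} $\tau$
from stage $i$ on. A \emph{mixture} is a distribution over policies, sampled afresh
in each episode, and $d^\pi$ and $V(\pi)$ extend to mixtures by averaging. For
$s\in\cS_i$, conditioning on the state in stage $i$ gives
\begin{equation}\label{eq:toggle}
V(\pi\oplus_i\tau)-V(\pi\oplus_i\tau[s\to b])
= d^\pi(s)\,\bigl(V^\tau(s)-Q^\tau(s,b)\bigr).
\end{equation}
Telescoping along the trajectory $(s_i,a_i)_{i\le H}$ of $\pi$ gives the
performance difference identity
\begin{equation}\label{eq:pdl}
V(\pi)-V(\tau)=\E_\pi\sum_{i=1}^H\bigl(Q^\tau(s_i,a_i)-V^\tau(s_i)\bigr).
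\end{equation}
It also holds when $\pi$ is a history-dependent rule. Such rules appear only in
proofs.

\paragraph{Bandit learning setting.}
The agent knows $k,H,A$ and the number of episodes $T\ge2$, but not $p$ or $r$. In
episode $n$ it picks a policy $\pi^n$ and observes the total reward of one
independent execution, and nothing else. Its regret is
$\mathcal R(T)=\sum_{n=1}^T(\opt-V(\pi^n))$.

\begin{definition}
In a \emph{$\sigma$-smoothed MDP}, an adversary fixes the transitions and an
interval of length $\sigma$ for each pair $(s,a)$. The means $r(s,a)$ are then
drawn independently and uniformly from these intervals, once, before the first
episode. The reward distributions are arbitrary subject to having these means and
to the boundedness assumption above. The agent is told only $\sigma$, and regret is
measured in the MDP that was drawn.
\end{definition}

For example, take any MDP and any $\sigma\le1/H$, scale the rewards by $1-H\sigma$,
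and add a fixed offset drawn uniformly from $[0,\sigma]$ to the reward of each
pair. This moves the value of every policy by at most $H\sigma$. Smoothness is an
assumption on the instance: the agent cannot add the offsets itself, because it
does not know which pairs were visited.

\section{Algorithm for Smoothed MDPs with Bandit Feedback}

Our main result is the following, where $\TO$ hides powers of $\log(SAT)$.

\begin{theorem}\label{thm:main}
There is an algorithm with running time $\poly(S,A,T)$ whose regret under fully
bandit feedback on every $\sigma$-smoothed MDP satisfies
\[
\E[\mathcal R(T)]=\TO\bigl(S^7A^{7/2}\sqrt T/\sigma\bigr).
\]
The expectation is over the mean rewards, the episodes and the algorithm's coins.
\end{theorem}

The starting point is to read \eqref{eq:toggle} as a measurement of $d^\pi(s)$. The
factor $V^\tau(s)-Q^\tau(s,b)$ is unknown, but it does not depend on $\pi$. If it
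is not too small, we can compare how often two policies visit $s$, and so search
for a policy that reaches $s$. For a tail $\tau$ fixed in advance, the perturbation
makes this factor unlikely to be small for both $b=1$ and $b=2$. However, a fixed
tail can cost constant regret per episode, so this only leads to regret of order
$T^{2/3}$.

For regret $\sqrt T$ the tail must be nearly optimal. It must then depend on the
perturbation, and it might cancel the very differences that we rely on. There are
too many tails for a union bound. We therefore make the tail a function of the
surviving actions, and we eliminate actions by comparing an intrinsic score of the
MDP with a random threshold. On average, only a constant number of elimination
histories remain possible as two rewards range over a box of inverse-polynomial
size. A union bound over these histories is affordable.

\subsection{Cover then Refine}

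We first describe an algorithm $\Alg(\gamma)$, whose parameter $\gamma\in(0,1/A]$
is a guess for the size of the factor in \eqref{eq:toggle}. Set
\[
R=\lceil\log_2T\rceil,\qquad L=2\ln(2T),\qquad \eta=\frac1{SAR},\qquad C=4S+8kA.
\]
To \emph{estimate} the value of a mixture to accuracy $\alpha$, we average
$\lceil L/\alpha^2\rceil$ fresh episodes. By Hoeffding's inequality, with
probability at least $1-1/T$, every estimate completed within $T$ episodes is
\emph{accurate}, meaning that its error is at most $\alpha$.

The algorithm runs in phases $t=1,2,\dots$ and keeps a set $A_s$ of active actions
at each state. A policy is \emph{active} if it uses only active actions. In phase
$t$ we write
\[
\epsilon=\epsilon_t=2^{-t},\qquad \zeta=\frac{\eta\epsilon}{4S},\qquad
\alpha_0=\frac{\gamma\zeta}{4C},\qquad \alpha_1=\frac{\eta\epsilon}{10C}.
\]
With respect to the active sets at the start of the phase, define the \emph{reach}
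of a state and the \emph{score} of an action by
\[
\rho(s)=\max_{\pi\text{ active}}d^\pi(s),\qquad w(s,a)=\rho(s)\Delta(s,a).
\]
A phase builds, for each state $s$, a mixture $\mu_s$ of active policies intended
to reach $s$. It then uses these mixtures to estimate all scores.

\paragraph{Probes.}
Given $s\in\cS_h$, a tail $\tau$ and a set $B$ of one or two actions, define
\[
F_{s,\tau,B}(\pi)=\max_{b\in B}\bigl|V(\pi\oplus_h\tau)-V(\pi\oplus_h\tau[s\to b])\bigr|.
\]
By \eqref{eq:toggle}, this equals $G\,d^\pi(s)$, where
$G=\max_{b\in B}|V^\tau(s)-Q^\tau(s,b)|\le1$ is the \emph{gain} of the probe. We
estimate a probe to accuracy $\alpha$ by estimating at most three values to
accuracy $\alpha/2$.

\paragraph{Backward search.}
The procedure $\Search(F,\alpha)$ takes either a probe $F$ at a state of stage $h$,
or $F=V$, in which case $h=H+1$. It starts from any active policy $\hat\pi$. For
$i=h-1,\dots,1$ and each $u\in\cS_i$, it estimates
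$F(\mu_u\oplus_i\hat\pi[u\to a])$ to accuracy $\alpha$ for all $a\in A_u$, and sets
$\hat\pi(u)$ to an action with the largest estimate. It returns $\hat\pi$ and an
estimate $\hat F$ of $F(\hat\pi)$ to accuracy $\alpha$. It needs the mixtures
$\mu_u$ only for stages before $h$, and it uses $O(SAL/\alpha^2)$ episodes.

\begin{algorithm}[ht]
\caption{Cover then Refine, $\Alg(\gamma)$}
\begin{algorithmic}[1]
\State Set $A_s=[A]$ for all $s$. Draw independent thresholds $\theta_{t,s,a}$
uniformly from $[\epsilon_t,2\epsilon_t]$.
\For{$t=1,2,\dots$, until $T$ episodes have been played}
  \State Let $\tau(s)=\min A_s$ for all $s$.
  \For{$i=1,\dots,H$ and $s\in\cS_i$} \Comment{\textbf{Covering}}
    \State Run $\Search(F_{s,\tau,\{1,2\}},\alpha)$ for $\alpha=1,\frac12,\frac14,\dots$
    until $\hat F\ge(2C+1)\alpha$ or $\alpha\le\alpha_0$.
    \State Let $\pi_s$ be the last policy returned, and form $\mu_s$ as described in the text.
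  \EndFor
  \State Let $\hat\tau$ be the policy returned by $\Search(V,\alpha_1)$. \Comment{\textbf{Scoring}}
  \For{$s\in\cS$ and $a\in A_s$}
    \State Let $\hat w(s,a)$ be the estimate returned by $\Search(F_{s,\hat\tau,\{a\}},\alpha_1)$.
  \EndFor
  \State Play $\tau$ until the phase has lasted exactly $4^tN$ episodes.
  \State Set $A_s\gets\{a\in A_s:\hat w(s,a)\le\theta_{t,s,a}\}$ for all $s$. \Comment{\textbf{Refining}}
\EndFor
\end{algorithmic}
\end{algorithm}

In stage one, $\mu_s=\pi_s$. For $s\in\cS_i$ with $i>1$, the mixture $\mu_s$ plays
$\pi_s$ with probability $1/2$. Otherwise it picks $u\in\cS_{i-1}$ and then
$a\in A_u$ uniformly, and plays $\mu_u[u\to a]$.

Covering takes $O(S^2AL/\alpha_0^2)$ episodes. Scoring takes
$O(S^2A^2L/\alpha_1^2)$, which is of no larger order because $\gamma\le1/A$. Hence
we can fix an integer
\begin{equation}\label{eq:N}
N=\Theta\bigl(S^4AC^2L/(\gamma\eta)^2\bigr),\qquad\text{so that}\quad
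4^tN=\Theta(S^2AL/\alpha_0^2),
\end{equation}
for which both steps always fit into the phase. At most $R$ phases are started. If
an active set ever becomes empty, the algorithm plays an arbitrary policy from then
on.

\subsection{Regret Analysis}

In this subsection the MDP is fixed. A state $s$ is \emph{blind} in a phase if the
probe $F_{s,\tau,\{1,2\}}$ has gain less than $\gamma$. A run is \emph{sound} if all
its estimates are accurate and each phase that it starts has at most one blind
state.

\begin{lemma}\label{lem:sound}
In a sound run of $\Alg(\gamma)$, for every $n\le T$, the regret of the first $n$
episodes is $O(S\sqrt{Nn})=\TO(S^5A^{5/2}\sqrt n/\gamma)$.
\end{lemma}

Some states are too hard to reach to be covered. To keep their effect from
compounding over stages, we classify the states of a phase in order of stage. Let
$\bar d^\pi(s)$ be the probability that $\pi$ visits $s$ and that all states it
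visits before $s$ are heavy. Let $\bar\rho(s)=\max_{\pi\text{ active}}\bar d^\pi(s)$.
Call $s$ \emph{heavy} if $\bar\rho(s)\ge\zeta$, and \emph{light} otherwise. Summing
over the first light state visited shows that an active policy visits a light state
with probability at most $S\zeta$. In particular,
\begin{equation}\label{eq:trunc}
\rho(s)\le\bar\rho(s)+S\zeta .
\end{equation}
We say that the mixtures \emph{cover the stages before $h$} if
\[
\sum_{i<h}\ \sum_{u\in\cS_i\text{ heavy}}\frac{\bar\rho(u)}{d^{\mu_u}(u)}\le C .
\]

\begin{lemma}\label{lem:search}
Suppose that the mixtures cover the stages before $h$, and that
$\Search(F,\alpha)$ makes accurate estimates and returns $\hat\pi$.
\begin{enumerate}
\item[(a)] If $F$ is a probe at $s$ with gain $G$, then
$F(\hat\pi)\ge G\bar\rho(s)-2C\alpha$.
\item[(b)] If $F=V$ and $\pi^*$ is active, then for every active $\pi$ and every
stage $i$,
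\[
\sum_{u\in\cS_i}d^\pi(u)\bigl(V^*(u)-V^{\hat\pi}(u)\bigr)\le2C\alpha+S\zeta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $F$ is the value in an MDP with the given transitions and
non-negative rewards. For a probe, the reward is $G$ at $s$ and zero elsewhere. Let
$V_F,Q_F$ be the value functions of $\hat\pi$ in this MDP, and put
$\loss(u)=\max_{a\in A_u}Q_F(u,a)-V_F(u)\ge0$. The loss vanishes in stages $h$ and
later. When an earlier state $u$ is processed, the later stages of $\hat\pi$ are
already final. So the quantity estimated for action $a$ is $d^{\mu_u}(u)Q_F(u,a)$
plus a term independent of $a$. It follows that $d^{\mu_u}(u)\loss(u)\le2\alpha$.

Fix an active $\pi$ and a stage $i$, and define a history-dependent rule $\pi'$.
Before stage $i$ it follows $\pi$. From stage $i$ on, it follows $\pi$ if all states
visited so far, including the current one, are heavy, and it follows $\hat\pi$
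otherwise. Apply \eqref{eq:pdl} to $\pi'$ and to $\pi\oplus_i\hat\pi$, both against
$\hat\pi$, and subtract. The terms before stage $i$ cancel, and steps that follow
$\hat\pi$ contribute zero. Hence
\begin{equation}\label{eq:switch}
F(\pi')-F(\pi\oplus_i\hat\pi)\le\sum_{u\text{ heavy}}\bar d^\pi(u)\loss(u)\le2C\alpha .
\end{equation}
For (a), take $i=1$ and a policy $\pi$ attaining $\bar\rho(s)$. Then
$F(\pi')\ge G\bar\rho(s)$. For (b), apply \eqref{eq:switch} to the active policy
$\pi\oplus_i\pi^*$. The rule $\pi'$ departs from this policy only after a light
state is visited, so $V(\pi')\ge V(\pi\oplus_i\pi^*)-S\zeta$. The sum in (b) is
exactly $V(\pi\oplus_i\pi^*)-V(\pi\oplus_i\hat\pi)$.
\end{proof}

\begin{lemma}\label{lem:phase}
Consider a phase in which $\pi^*$ is active, all estimates are accurate and at most
one state is blind. The following hold for as much of the phase as is executed.
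\begin{enumerate}
\item[(a)] For every $h$, the mixtures cover the stages before $h$.
\item[(b)] $|\hat w(s,a)-w(s,a)|\le\eta\epsilon$ for every active pair $(s,a)$.
\item[(c)] If the covering step runs a search at accuracy $\alpha$ for a state $s$
whose probe has gain $G$, then $G\rho(s)\le9C\alpha+\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We show by induction on the stage that a heavy state $s$ has
$d^{\mu_s}(s)\ge\bar\rho(s)/4$ if it is not blind, and
$d^{\mu_s}(s)\ge\bar\rho(s)/(8kA)$ if it is. This implies (a), since $C=4S+8kA$. The
only heavy state of stage one is the start state, for which the claim is trivial.

Let $s\in\cS_i$ be heavy, with $i>1$. By induction, Lemma~\ref{lem:search}(a)
applies to the searches for $s$, so the last one satisfies
\[
G\,d^{\pi_s}(s)\ge G\bar\rho(s)-2C\alpha .
\]
Suppose $s$ is not blind, so $G\ge\gamma$. If the loop ended with
$\hat F\ge(2C+1)\alpha$, then $2C\alpha\le G\,d^{\pi_s}(s)$. If it ended with
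$\alpha\le\alpha_0$, then $2C\alpha\le\gamma\zeta/2\le G\bar\rho(s)/2$. Either way
$d^{\pi_s}(s)\ge\bar\rho(s)/2$, and the claim follows. If $s$ is blind, then no
state of stage $i-1$ is blind, and the second half of $\mu_s$ gives
\[
d^{\mu_s}(s)\ge\frac1{2kA}\sum_{u\in\cS_{i-1}\text{ heavy}}\ \sum_{a\in A_u}
\frac{\bar\rho(u)}4\,p(s\mid u,a)\ge\frac{\bar\rho(s)}{8kA}.
\]

(b) Let $E=2C\alpha_1+S\zeta$. Let $s\in\cS_i$, and let $\pi$ attain $\rho(s)$.
Apply Lemma~\ref{lem:search}(b) to $\pi$ at stage $i$ and to $\pi[s\to a]$ at stage
$i+1$. This shows that
\[
\rho(s)\bigl(V^*(s)-V^{\hat\tau}(s)\bigr)\quad\text{and}\quad
\rho(s)\bigl(Q^*(s,a)-Q^{\hat\tau}(s,a)\bigr)
\]
both lie in $[0,E]$ (the second is zero if $i=H$). So the gain
$G=|V^{\hat\tau}(s)-Q^{\hat\tau}(s,a)|$ of the scoring probe satisfies
$|G\rho(s)-w(s,a)|\le E$. The search returns an active policy, so
Lemma~\ref{lem:search}(a) and \eqref{eq:trunc} give
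$|\hat w(s,a)-G\rho(s)|\le E+\alpha_1$. The total error is at most
$(4C+1)\alpha_1+2S\zeta\le\eta\epsilon$.

(c) This is trivial for $\alpha=1$. Otherwise the preceding search, at accuracy
$2\alpha$, returned $\hat F<(2C+1)2\alpha$. By Lemma~\ref{lem:search}(a),
$G\bar\rho(s)\le\hat F+2\alpha+4C\alpha\le(8C+4)\alpha\le9C\alpha$. Now use
\eqref{eq:trunc} and $S\zeta\le\epsilon$.
\end{proof}

\paragraph{Completing the proof of Lemma~\ref{lem:sound}.}
Optimal actions have score zero. By Lemma~\ref{lem:phase}(b) and induction on the
phase, they are never deleted. An action that survives phase $t-1$ had score at
most $(2+\eta)\epsilon_{t-1}\le6\epsilon_t$ in that phase. So by \eqref{eq:pdl},
every policy $\pi$ that is active in phase $t$ has regret
\[
\opt-V(\pi)=\sum_s d^\pi(s)\Delta(s,\pi(s))\le6S\epsilon_t .
\]
This also holds trivially for $t=1$.

Inactive policies are played only in the covering step. Each has the form
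$\pi\oplus_i\tau[s\to b]$ with $\pi$ active. By \eqref{eq:toggle} and
Lemma~\ref{lem:phase}(c), its regret is at most
$6S\epsilon_t+G\rho(s)\le7S\epsilon_t+9C\alpha$. The accuracies $\alpha$ are powers
of two larger than $\alpha_0/2$. By \eqref{eq:N} and $C\alpha_0\le\epsilon_t$, the
terms $9C\alpha$ therefore add up over the phase to at most
\[
S\sum_{\alpha}O\Bigl(\frac{SAL}{\alpha^2}\Bigr)\,9C\alpha
=O\Bigl(\frac{S^2AL}{\alpha_0^2}\,C\alpha_0\Bigr)=O(4^tN\epsilon_t).
\]
Thus phase $t$ has regret $O(SN2^t)$. If episode $n$ lies in phase $t\ge2$, then
$n\ge4^{t-1}N$, and the regret so far is $O(SN2^t)=O(S\sqrt{Nn})$. In phase one it
is at most $n\le2\sqrt{Nn}$. \qed

\subsection{Blind States Are Rare}

We now use the randomness of the rewards. Let $M$ be the least integer $M\ge4$ with
$M/\ln M\ge32SAR^2$, so that $M=\TO(SA)$. Put
\[
\gamma_0=\frac{\sigma}{13SM\sqrt R}\le\frac1A .
\]

\begin{lemma}\label{lem:rare}
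On a $\sigma$-smoothed MDP, the run of $\Alg(\gamma)$ is sound with probability at
least $1-1/T-(\gamma/\gamma_0)^2$.
\end{lemma}

The square in this bound will be needed for the expected regret. It is the reason
why the algorithm was designed to tolerate one blind state.

Fix distinct states $s,s'$, with $s$ in the same stage as $s'$ or an earlier one.
Split the intervals of $r(s,1)$ and $r(s',1)$ into $M$ cells of length
$\omega=\sigma/M$. Let $\cB$ be the set of reward vectors that lie in the same cells
as $r$ in these two coordinates and agree with $r$ in all others. Given $\cB$ and
the thresholds, $r$ is uniform on the square $\cB$. Let $\Delta^-(u,a)$ and
$\Delta^+(u,a)$ be the infimum and supremum of $\Delta(u,a)$ over $\cB$. Both
$V^*(u)$ and $Q^*(u,a)$ vary by at most $2\omega$ over $\cB$, so
\begin{equation}\label{eq:osc}
\Delta^+(u,a)-\Delta^-(u,a)\le4\omega .
\end{equation}

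\paragraph{The tree of histories.}
Order the keep-or-delete decisions $(t,u,a)$, $t\le R$, by phase, and in a fixed
way within a phase. Decisions about pairs already deleted are skipped. A
\emph{history} lists the outcomes of an initial segment of the decisions. It
determines the active sets at the start of the current phase. It therefore
determines $\rho$, which does not involve the rewards. (Put $\rho=0$ if an active
set is empty.) After a given history, call an outcome of the next decision $(t,u,a)$
\emph{allowed} according to the rule
\begin{align*}
\text{keep is allowed if}\quad&\theta_{t,u,a}\ge\rho(u)\Delta^-(u,a)-\eta\epsilon_t,\\
\text{delete is allowed if}\quad&\theta_{t,u,a}\le\rho(u)\Delta^+(u,a)+\eta\epsilon_t.
\end{align*}
At least one outcome is always allowed. The histories made of allowed outcomes form
a tree that depends only on $\cB$ and the thresholds. Let $Z$ be its number of
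leaves.

\begin{lemma}\label{lem:tree}
$\E[Z]\le e^3$.
\end{lemma}

\begin{proof}
\textbf{Averaging over thresholds.} Fix $\cB$ and a history. Put
$y_{u,a}=1-\Delta^-(u,a)/\Delta^+(u,a)$, with $y_{u,a}=0$ if $\Delta^+(u,a)=0$. The
part of the interval $[\rho(u)\Delta^-(u,a),\,\rho(u)\Delta^+(u,a)]$ that lies below
$2\epsilon_t$ has length at most $2\epsilon_ty_{u,a}$. So both outcomes of decision
$(t,u,a)$ are allowed with probability at most
\[
q_{u,a}=2\eta+2y_{u,a}.
\]
This bound does not depend on the history.

Suppose that after some history each pair $(u,a)$ has at most $n_{u,a}$ decisions
left, where $n_{u,a}=0$ for deleted pairs. We claim that the expected number of
allowed completions is at most $\prod_{u,a}(1+n_{u,a}q_{u,a})$. Use backward
induction. Let the next decision concern a pair with parameters $n,q$, and let $P$
be the product over the other pairs. The completions of each outcome depend only on
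later thresholds. So the expected number is at most
\[
\Pr[\text{keep allowed}]\,(1+(n-1)q)P+\Pr[\text{delete allowed}]\,P\le(1+nq)P,
\]
because the two probabilities sum to at most $1+q$. This proves the claim. Since
$(1+2R\eta)^{SA}\le e^2$, we obtain
\begin{equation}\label{eq:Z}
\E[Z\mid\cB]\le\prod_{u,a}(1+Rq_{u,a})\le e^2\prod_{u,a}(1+2Ry_{u,a}).
\end{equation}

\textbf{Averaging over rewards.} Fix $u$. Almost surely it has a unique optimal
action $a^*$ under $r$. For $b\ne a^*$, \eqref{eq:osc} gives
$y_{u,b}\le x_b:=\min\{1,4\omega/\Delta(u,b)\}$. Moreover $y_{u,a^*}=0$ unless some
$b\ne a^*$ is optimal at some point of $\cB$, in which case $x_b=1$ by
\eqref{eq:osc}. Define $f(z)=8R^2\min\{1,4\omega/z\}$ for $z>0$, and $f(z)=0$ for
$z\le0$. Then
\[
\prod_a(1+2Ry_{u,a})\le\prod_{b\ne a^*}(1+2Rx_b)^2
\le\prod_{b\ne a^*}\bigl(1+f(\Delta(u,b))\bigr)=:W_u .
\]
Expanding the last product,
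\[
W_u\le\sum_{U\subsetneq[A]}\ \prod_{b\in U}f\Bigl(\max_{a\notin U}Q^*(u,a)-Q^*(u,b)\Bigr).
\]
Condition on the rewards in the stages after $u$. The numbers $Q^*(u,a)$ are then
independent, each uniform on an interval of length $\sigma$. For a given $U$,
condition also on those with $a\notin U$. The factors indexed by $U$ become
independent. As $f$ is non-increasing on $(0,\infty)$, each has mean at most
\[
\frac1\sigma\int_0^\sigma f(z)\,dz=\frac{32R^2}{M}\Bigl(1+\ln\frac M4\Bigr)
\le\frac{32R^2\ln M}{M}\le\frac1{SA}.
\]
Hence $W_u$ has mean at most $(1+\frac1{SA})^A\le e^{1/S}$ given the later rewards.
Given those rewards, the variables $W_u$ of one stage are independent, and those of
later stages are determined. Integrating out the stages from first to last gives
$\E\prod_uW_u\le e$. Together with \eqref{eq:Z}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
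Fix $\cB$ and the thresholds. A leaf and a phase with non-empty active sets
determine a tail $\tau(u)=\min A_u$, so the tree yields at most $RZ$ tails. Fix one
of them. If $s$ and $s'$ are both blind for $\tau$, then
\[
|Q^\tau(s,1)-Q^\tau(s,2)|<2\gamma\quad\text{and}\quad
|Q^\tau(s',1)-Q^\tau(s',2)|<2\gamma .
\]
On $\cB$, the second difference is $r(s',1)$ plus a constant, and the first is
$r(s,1)$ plus a function of $r(s',1)$. So both inequalities hold with probability at
most $(4\gamma/\omega)^2$.

Let $\mathcal E_{s,s'}$ be the event that $s$ and $s'$ are both blind for some tail
of their tree. By Lemma~\ref{lem:tree}, the union of these events over all pairs has
probability at most
\[
\frac{S^2}2\cdot Re^3\cdot\frac{16\gamma^2M^2}{\sigma^2}\le(\gamma/\gamma_0)^2 .
\]
Now suppose that all estimates are accurate but the run is not sound. Consider the
first phase with two blind states $s,s'$. In all earlier phases, $\pi^*$ stays
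active and Lemma~\ref{lem:phase}(b) applies, by induction. Since $r\in\cB$, every
decision made so far was allowed in the tree of $s,s'$. This history extends to a
leaf, so $\mathcal E_{s,s'}$ occurs. Inaccurate estimates account for the remaining
probability $1/T$.
\end{proof}

\paragraph{Completing the proof of Theorem~\ref{thm:main}.}
Let $J=\lceil\log_4T\rceil$. For $j=0,\dots,J$, let copy $j$ be
$\Alg(2^{-j}\gamma_0)$. Each copy sees only its own episodes, so we may think of its
run of length $T$ as generated in advance. By Lemma~\ref{lem:sound}, there is a
known $D\ge\sqrt L$, with $D=\TO(S^7A^{7/2}/\sigma)$, such that a sound copy $j$ has
regret at most $2^jD\sqrt n$ in its first $n$ episodes.

The overall algorithm proceeds in rounds $m=1,2,\dots$ until $T$ episodes have been
played in total. In round $m$ it advances each surviving copy $j$ until that copy
has played $n_j=\lceil m/4^j\rceil$ episodes. Let $Y_j$ be the average reward
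observed by copy $j$. At the end of the round, copy $j$ is discarded if
\[
Y_j+\frac{2^jD+\sqrt L}{\sqrt{n_j}}<
\max_{j'\text{ surviving}}\Bigl(Y_{j'}-\sqrt{L/n_{j'}}\Bigr).
\]
The maximizer always survives, and the running time is polynomial.

By the Azuma--Hoeffding inequality, with probability at least $1-1/T$, each $Y_j$ is
at all times within $\sqrt{L/n_j}$ of the average value of the policies played by
copy $j$. Assume this, and suppose that some copy is sound. Let $j^*$ be the least
index of a sound copy. For $j^*$, the left side of the test is at least $\opt$ and
the right side is at most $\opt$, so $j^*$ is never discarded. If copy $j$ passes
the test in round $m$, then comparing it with $j^*$ bounds its regret so far by
\[
3D\Bigl(2^j\sqrt{n_j}+\frac{2^{j^*}n_j}{\sqrt{n_{j^*}}}\Bigr)\le10D\,4^{j^*}\sqrt T .
\]
For the first term we used $m\le4^{j^*}n_{j^*}\le4^{j^*}T$, which gives
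$4^jn_j\le m+4^j\le5\cdot4^{j^*}T$. For the second we used $n_{j^*}\ge m/4^{j^*}$
and $n_j\le\min\{m,T\}$. A copy plays at most one episode after the last test that
it passes. So the total regret is $O(JD\,4^{j^*}\sqrt T)$.

By Lemma~\ref{lem:rare}, copy $j$ is unsound with probability at most $4^{-j}+1/T$.
The event $j^*=j\ge1$ requires copy $j-1$ to be unsound. Therefore
\[
\sum_{j=0}^J4^j\Pr[j^*=j]\le1+\sum_{j=1}^J4^j\bigl(4^{-(j-1)}+1/T\bigr)=O(J).
\]
The probability that no copy is sound, or that concentration fails, is at most
$3/T$. Hence $\E[\mathcal R(T)]=O(J^2D\sqrt T)$. \qed

\subsection{MDPs with Gaps}

We now drop the random perturbation. An MDP is \emph{$\lambda$-separated} if at
every state all actions but one have $\Delta(s,a)\ge\lambda$. Our upper bound only
needs one such action at each state.

\begin{theorem}\label{thm:gap}
Let $\lambda,\epsilon,\delta\in(0,1)$ be given, and suppose that
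$\max_a\Delta(s,a)\ge\lambda$ for every state $s$. Under fully bandit feedback, a
policy of value at least $\opt-\epsilon$ can be found with probability at least
$1-\delta$ using
\[
\exp\Bigl(5\sqrt{H\ln(kA)\ln(4k/\lambda)}\Bigr)\cdot
\frac{\poly(k,H,A,1/\lambda,\log\frac1{\epsilon\delta})}{\epsilon^2}
\]
episodes.
\end{theorem}

This is a bound on episodes only, since the algorithm enumerates policies on blocks
of stages. The idea is that a state from which the current tail is nearly optimal
has a probe with large gain. The other states may be invisible, but their
\emph{total} probability is determined by that of the visible ones, because
probabilities sum to one. Using this fact multiplies errors by $K=4k/\lambda$. So we
use it only once every $\ell$ stages, and search exhaustively in between.

Split the stages into $m=\lceil H/\ell\rceil$ consecutive blocks of length at most
$\ell$, where
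\[
\ell=\Bigl\lceil\sqrt{H\ln K/\ln(kA)}\Bigr\rceil,\qquad\text{and put}\quad
\xi=\frac{\epsilon}{16kK^m}.
\]
A \emph{block policy} $\beta$ gives the actions in one block. A \emph{prefix} $\mu$
for block $j$ gives the actions in all earlier blocks, and $d^\mu\in\mathbb R^k$ is
its state distribution in the first stage of block $j$. We write $\mu\beta\tau$ for
the policy that follows $\mu$, then $\beta$, and then $\tau$, and similarly
$\mu\tau$.

\begin{lemma}\label{lem:block}
For fixed $\mu$ and $\tau$, all the values $V(\mu\beta\tau)$ can be computed to
accuracy $\xi$ from at most $(kA)^\ell$ value estimates of accuracy $\xi/(kA)^\ell$.
\end{lemma}

\begin{proof}
Index the coordinates of a vector $\psi(\beta)$ by the at most $(kA)^\ell$
state-action sequences through the block. A coordinate is one if $\beta$ takes the
listed actions at the listed states, and zero otherwise. Summing over trajectories
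shows that $V(\mu\beta\tau)$ is a linear function of the known vector $\psi(\beta)$.
Among these vectors choose a basis of their span with maximum volume, and estimate
the corresponding values. By Cramer's rule, every $\psi(\beta)$ has coefficients in
$[-1,1]$ in this basis.
\end{proof}

Given a tail $\tau$, let $G(s)=\max_a(V^\tau(s)-Q^\tau(s,a))\in[0,1]$. For a vector
$x$ indexed by the states of one stage, let $\Phi x=(\sum_sx_s,\,(G(s)x_s)_s)$. The
\emph{signature} of a prefix $\nu$ is $\phi(\nu)=\Phi d^\nu$. Its first coordinate
is one. By \eqref{eq:toggle}, its coordinate $s$ is
$\max_a(V(\nu\tau)-V(\nu\tau[s\to a]))$.

The algorithm keeps a list $\cL_j$ of prefixes for each block $j$. Initially $\cL_1$
holds the empty prefix and the other lists are empty. It repeats the following
steps, using Lemma~\ref{lem:block} for all estimates.
\begin{enumerate}
\item For $j=m,\dots,1$, set block $j$ of $\tau$ to a block policy $\beta$ such that,
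for every $\mu\in\cL_j$, the estimate of $V(\mu\beta\tau)$ is within $2\xi$ of the
largest estimate for that $\mu$.
\item For every $j<m$, every $\mu\in\cL_j$ and every block policy $\beta$, compute an
estimate $\hat\phi(\mu\beta)$ of the signature, to accuracy $2\xi$ in each
coordinate.
\item Call such a prefix $\nu=\mu\beta$ \emph{explained} if there are coefficients
$c$ with $\|c\|_1\le2k$ and
$\|\hat\phi(\nu)-\sum_{\nu'\in\cL_{j+1}}c_{\nu'}\hat\phi(\nu')\|_\infty\le8k\xi$. If
some $\nu$ is not explained, add one such $\nu$ to $\cL_{j+1}$ and return to
step~1. Otherwise output $\tau$.
\end{enumerate}
Every member of $\cL_{j+1}$ extends a member of $\cL_j$, so step~2 supplies all the
estimates used in step~3.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Assume that all estimates are accurate. Backward induction gives one block policy
that maximizes $V(\mu\beta\tau)$ for all $\mu$ at once. So step~1 is feasible, and it
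ensures
\begin{equation}\label{eq:blockopt}
V(\mu\tau)\ge\max_\beta V(\mu\beta\tau)-4\xi\qquad\text{for all }\mu\in\cL_j .
\end{equation}
In step~3, replacing estimated signatures by true ones changes the norm by at most
$2\xi(1+2k)\le6k\xi$.

\textbf{The lists stay short.} Among the vectors $d^{\nu'}$ with $\nu'\in\cL_{j+1}$
and the $k$ standard basis vectors scaled by $\xi$, choose $k$ with the largest
absolute determinant. This number lies in $[\xi^k,1]$ and does not depend on $\tau$.
Suppose that all coefficients of $d^\nu$ in this basis lie in $[-2,2]$. Then
$d^\nu=\sum c_{\nu'}d^{\nu'}+x$ with $\|c\|_1\le2k$ and
$\|\Phi x\|_\infty\le\|x\|_1\le2k\xi$, so $\nu$ is explained. By Cramer's rule,
adding an unexplained prefix therefore at least doubles the largest determinant.
Each list receives at most $k\log_2(1/\xi)$ prefixes.

\textbf{The output is good.} Let $\tau$ be the output, $z(s)=V^*(s)-V^\tau(s)$, and
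$E_j=\max_{\mu\in\cL_j}\langle d^\mu,z\rangle$. (No list is empty at termination,
since signatures have first coordinate $1>8k\xi$.) By \eqref{eq:blockopt},
$E_m\le4\xi$. Let $j<m$ and $\mu\in\cL_j$, and let $\nu$ extend $\mu$ by block $j$ of
$\pi^*$. By \eqref{eq:blockopt},
\[
\langle d^\mu,z\rangle=V(\nu\pi^*)-V(\mu\tau)\le V(\nu\pi^*)-V(\nu\tau)+4\xi
=\langle d^\nu,z\rangle+4\xi .
\]
Since $\nu$ is explained, $d^\nu=\sum c_{\nu'}d^{\nu'}+x$ with $\|c\|_1\le2k$ and
$\|\Phi x\|_\infty\le14k\xi$. Call a state \emph{solved} if $z(s)<\lambda/2$. At a
solved state, an action $a$ with $\Delta(s,a)\ge\lambda$ shows that
$G(s)\ge V^\tau(s)-Q^*(s,a)\ge\lambda/2$, and so $|x_s|\le28k\xi/\lambda$. Let
$\bar z$ equal $z$ on solved states and one elsewhere. Then
$z\le\bar z\le2z/\lambda$, and
\[
\langle x,\bar z\rangle=\sum_sx_s-\sum_{s\text{ solved}}x_s(1-z(s))
\le14k\xi+\frac{28k^2\xi}\lambda\le\frac{42k^2\xi}\lambda .
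\]
Consequently
$\langle d^\nu,z\rangle\le\langle d^\nu,\bar z\rangle
\le2k\cdot\frac2\lambda E_{j+1}+42k^2\xi/\lambda$, which gives
$E_j\le KE_{j+1}+12kK\xi$. As $K\ge4$, we conclude that
$\opt-V(\tau)=E_1\le16kK^m\xi=\epsilon$.

\textbf{Counting episodes.} We halt if step~1 is infeasible or a list exceeds the
bound above. Then Lemma~\ref{lem:block} is used at most
$\poly(k,H,A,\log(1/\xi))$ times. By Hoeffding's inequality and a union bound, all
estimates are accurate with probability $1-\delta$ if each use takes
$(kA)^{3\ell}/\xi^2$ episodes times a logarithmic factor. Finally,
$(kA)^{3\ell}K^{2m}\le(kA)^3K^2\exp(5\sqrt{H\ln(kA)\ln K})$.
\end{proof}

\section{Lower Bounds}

We first show that the rate $\sqrt T/\sigma$ in Theorem~\ref{thm:main} is necessary.
The instance is the combination lock of \citet{ZGN26}, placed behind an entrance of
small probability.

\begin{theorem}\label{thm:lb-smooth}
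Let $H\ge3$ and $\sigma\le1/(8H)$. For every algorithm there is a $\sigma$-smoothed
MDP with $k=3$ on which
\[
\E[\mathcal R(T)]=\Omega\Bigl(\min\Bigl\{\frac{\sqrt T}{H\sigma},\ \sqrt{A^{H-2}T},\ T\Bigr\}\Bigr).
\]
\end{theorem}

\begin{proof}
The three states of a stage are called \emph{lock}, \emph{failed} and \emph{bypass}.
In stage one, every action leads to lock with probability $\epsilon\le1/2$, and to
bypass otherwise. There is a hidden key
$\kappa=(\kappa_2,\dots,\kappa_{H-1})\in[A]^{H-2}$. At the lock state of a stage
$2\le i<H$, action $\kappa_i$ leads to lock and all other actions lead to failed.
From stage two on, failed leads to failed and bypass leads to bypass.

Let $X$ have the symmetric triangular density $g$ on $[0,1/4]$. In stage $H$, lock
pays $3/8+X$, failed pays $1/8+X$, and bypass pays a uniform number in $[0,3/4]$. In
addition, every state-action pair pays a fixed offset, drawn once and uniformly from
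$[0,\sigma]$. This is a $\sigma$-smoothed MDP. We prove the bound for every fixed
choice of offsets, on average over $\kappa$. Averaging over the offsets then yields
a key for which the theorem holds.

A policy \emph{tries} the key formed by its actions at the lock states. A policy
that does not try $\kappa$ has regret at least $\epsilon(1/4-H\sigma)\ge\epsilon/8$,
as one sees by correcting just these actions.

In the null instance, indexed by $0$, all actions at these lock states lead to
failed. For a fixed policy, the total reward has density
$(1-\epsilon)u(\cdot)+\epsilon g(\cdot-y)$ in each instance, and only the shift
$y\in[1/8,1/2]$ depends on the instance. Here $u=4/3$ on $[1/8,3/4]$, an interval
that contains the support of $g(\cdot-y)$. Moreover,
\[
|y_\kappa-y_0|\le H\sigma+\tfrac14\mathbf 1\{\text{the policy tries }\kappa\}.
\]
The KL divergence is at most the $\chi^2$ divergence, and $g$ is Lipschitz. So the
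divergence between the null instance and instance $\kappa$ in one episode is at most
\[
\tfrac32\epsilon^2\int\bigl(g(x-y_0)-g(x-y_\kappa)\bigr)^2dx
\le c\,\epsilon^2\bigl(H^2\sigma^2+\mathbf 1\{\text{the policy tries }\kappa\}\bigr)
\]
for an absolute constant $c$. Each policy tries exactly one key. By the chain rule
\citep[Lemma~15.1]{LS20}, the divergence over $T$ episodes, averaged over $\kappa$,
is at most $c\epsilon^2T(H^2\sigma^2+A^{-(H-2)})$. Take the largest $\epsilon\le1/2$
for which this is at most $1/8$. By Pinsker's and Jensen's inequalities, the average
total variation distance is at most $1/4$. So on average the true key is tried in at
most $T/A^{H-2}+T/4\le3T/4$ episodes, and the regret is at least $\epsilon T/32$.
\end{proof}

Next we show that the square root in the exponent of Theorem~\ref{thm:gap} is
necessary.

\begin{theorem}\label{thm:lb-gap}
Let $H\ge2$ and $q=4H\lambda\le1/2$, and suppose that
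$\frac1{H-1}\le\frac{\ln(1/q)}{\ln A}\le H-1$. Let
\[
T\le\frac1{4H}\exp\Bigl(\frac12\sqrt{(H-1)\ln A\,\ln(1/q)}\Bigr).
\]
Every algorithm has expected regret at least $T/4$ on some $\lambda$-separated MDP
with $k=5$. Moreover, no algorithm using fewer than $T$ episodes finds a policy of
value at least $\opt-0.1$ with probability at least $0.9$ on all such MDPs.
\end{theorem}

For fixed $k\ge5$ and $A$, and $\lambda=H^{-c}$ with a constant $c>1$,
Theorems~\ref{thm:gap} and~\ref{thm:lb-gap} show that the number of episodes needed
for this task is $\exp(\Theta(\sqrt{H\log H}))$.

\begin{proof}
The instance is a chain of $m$ locks, and an agent that fails a lock survives with
probability $q$. To learn anything, it must either guess a whole lock or survive all
$m$ of them. Let
\[
\ell=\Bigl\lfloor\sqrt{(H-1)\ln(1/q)/\ln A}\Bigr\rfloor,\qquad
m=\Bigl\lfloor\sqrt{(H-1)\ln A/\ln(1/q)}\Bigr\rfloor .
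\]
Both are at least one, and $m\ell\le H-1$. Since $\lfloor x\rfloor\ge x/2$ for
$x\ge1$, and $2m+1\le2H$, the bound on $T$ gives
\begin{equation}\label{eq:T}
T\,(q^m+2mA^{-\ell})\le1/2 .
\end{equation}
Partition stages $1,\dots,H-1$ into $m$ consecutive blocks of length at least $\ell$.

\textbf{The instance.} Each stage has a \emph{dead} state and four \emph{live} states
$(c,y)$, with status $c\in\{\text{on},\text{off}\}$ and flag $y\in\{0,1\}$. The start
state is $(\text{on},0)$. There is a hidden key $\kappa\in[A]^{H-1}$. The
\emph{correct} action is $\kappa_i$ at the on states of a stage $i<H$, and it is
action $1$ at all other states. Dead states lead to dead states. At a live state of
stage $i<H$, let $\chi=0$ if the action is correct and $\chi=1$ otherwise. The
transition is as follows.
\begin{itemize}
\item The new flag is $1$ with probability $((i-1)y+\chi)/i$.
\item The new status is on if $c=\text{on}$ and $\chi=0$, and off otherwise.
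\item If stage $i$ ends a block and the new status is off, an independent
\emph{survival coin} is used. With probability $q$ it succeeds and the status is
reset to on. Otherwise the agent moves to the dead state.
\end{itemize}
Live states before stage $H$ pay $1/(2H)$ for every action. All other states pay
$1/(2H)$ for action $1$ and nothing for other actions. Live states in stage $H$ pay
a further bonus of $(2-y)/4$.

\textbf{The instance is separated.} The flag serves to penalize wrong actions in a
way that shows only at the end. If $y_i$ is the flag in stage $i$, then the
conditional mean of $i\,y_{i+1}$ is $(i-1)y_i+\chi$. Correct play collects $1/(2H)$
in every stage. From a live state $(c,y)$ of stage $i<H$, it also collects expected
bonus
\[
\frac{q_c}4\Bigl(2-\frac{(i-1)y}{H-1}\Bigr),\qquad\text{where }
q_{\text{on}}=1\text{ and }q_{\text{off}}=q .
\]
One wrong action there, followed by correct play, changes this to
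$\frac q4\bigl(2-\frac{(i-1)y+1}{H-1}\bigr)$, a loss of at least $q/(4H)=\lambda$. At
any other state, a wrong action loses $1/(2H)\ge\lambda$. So correct play satisfies
the Bellman optimality equations, the MDP is $\lambda$-separated, and $\opt=1$.

\textbf{The key stays hidden.} Draw $\kappa$ uniformly. For each episode, draw in
advance the $m$ survival coins and one uniform variable per stage to drive the flag.
Fix a policy and these variables. For each block and each value of the flag on
entering it, exactly one value of the block's part of the key keeps the status on
throughout. It is found by running the flag with $\chi=0$ and reading off the
policy's actions. Call the episode \emph{revealing} if $\kappa$ matches one of these
$2m$ strings, or if all survival coins succeed.

In an episode that is not revealing, the agent dies at the end of the first block
whose coin fails. Its total reward is then at most $1/2$, and it is a function $Y^0$
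of the policy and the coins alone. Set $Y^0=0$ if all coins succeed. Now run the
algorithm with feedback $Y^0$ in every episode. In this run the policies and the
variables drawn in advance are jointly independent of $\kappa$. So each episode is
revealing with probability at most $q^m+2mA^{-\ell}$. The run coincides with the
real one until the first revealing episode. By \eqref{eq:T}, with probability at
least $1/2$ no episode of the real run is revealing.

Thus, on average over $\kappa$, each of the $T$ episodes has expected reward at most
$3/4$. This proves the regret bound. For the second claim, play the output policy in
episode $T$. The assumed guarantee would give it expected reward at least
$0.81>3/4$.
\end{proof}

\end{document}
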